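# The Number of Equilibria in Exchange Economies with CES Utility Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equilibria an exchange economy can have when the traders have CES utility functions with positive coefficients and a common elasticity of substitution $1/\gamma<1$, and the number of goods is unrestricted. For two traders the maximum is $(1-2/\pi+o(1))\gamma$ as $\gamma\to\infty$. It is exactly three for $2<\gamma\le 6$ and exactly five for $6<\gamma\le 10$. With more traders the answer depends on the arithmetic of $\gamma$: the number of nondegenerate equilibria is bounded for every fixed number of traders if and only if $\gamma\le 2$ or $\gamma$ is an integer. For each non-integer $\gamma>7$, three traders already produce arbitrarily many. For each integer $\gamma\ge3$ we also construct a finite CES economy with a closed curve of equilibria.

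## 1 Introduction

In an *exchange economy*, traders sell the goods they own and use the proceeds to buy the bundles they like best. An *equilibrium* is a vector of prices at which these plans are compatible. Arrow and Debreu [1] proved that one exists under mild assumptions.

Someone who computes an equilibrium also needs to know how many others there may be, since each is a competing prediction of the same model. The general theory says little about this. Almost every smooth economy has finitely many equilibria [6], but no bound holds for unrestricted preferences [7]. The question must therefore be put to the utility functions used in practice.

**CES utility functions.** A constant elasticity of substitution (CES) function has the form $u(x)=(\sum_j\alpha_jx_j^\rho)^{1/\rho}$. We write $\gamma=1-\rho$. The elasticity of substitution is $1/\gamma$, and when the goods are dates or states of nature, $\gamma$ is the coefficient of relative risk aversion. Such applications typically have few types of traders and very many goods.

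For $\gamma\le1$ the goods are gross substitutes. For $1<\gamma\le2$, Codenotti and Varadarajan [5] (see also [4]) described the equilibria by a convex program, so the equilibrium set is connected. For every $\gamma>2$ it can be disconnected [10]. At the end of [5] it is suggested that CES markets with $\gamma>2$ might retain useful structure despite having several equilibria. Chen, Paparas and Yannakakis [3] later proved that these markets are PPAD-hard, using many traders and many goods. This leaves open what replaces uniqueness when $\gamma>2$ and the traders are few.

**Our Results.** Consider economies in which $m$ traders have CES functions with positive coefficients and the same $\gamma>1$. Let $E_m(\gamma)$ be the supremum of the number of nondegenerate equilibria, over all coefficients, all endowments, and all numbers of goods. Nondegeneracy is a Jacobian condition, stated in Section 2. Put
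$$\kappa=1-\frac2\pi=0.3633\ldots$$

1. *Two traders.* We prove that $E_2(\gamma)\ge\kappa\gamma$, and that $E_2(\gamma)/\gamma\to\kappa$ as $\gamma\to\infty$. Moreover, $E_2(\gamma)$ is at most the least odd integer that is at least $\gamma/2$, with equality for $\gamma\le10$. These upper bounds count degenerate equilibria too.
2. *Integer $\gamma$.* We have $(\kappa\gamma)^{m-1}\le E_m(\gamma)\le\gamma^{m-1}$.
3. *Non-integer $\gamma>2$.* There is a number $m_0(\gamma)$ such that $E_m(\gamma)=\infty$ for all $m\ge m_0(\gamma)$. For $\gamma>7$ we can take $m_0=3$.
4. *A continuum.* For every integer $\gamma\ge3$, some economy with finitely many traders and goods has a closed curve of equilibria.

For example, three traders have at most $64$ nondegenerate equilibria when $\gamma=8$, and can have arbitrarily many when $\gamma=7.9$ or $\gamma=8.1$.

For two traders, we turn the count into an extremal problem about polynomials on an interval, and solve that problem asymptotically by potential theory. For more traders, we arrange traders and goods on a circle and choose the endowments so that a rotating pattern of welfare weights balances every budget. The Poisson kernel shows that these endowments can be made positive for every $\gamma>2$.

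**The Model.** There are $m\ge2$ traders and $n$ goods. Trader $i$ has a nonzero endowment $w_i\in\mathbf R^n_+$ and the utility function $u_i(x)=(\sum_j\alpha_{ij}x_j^\rho)^{1/\rho}$, where $\rho=1-\gamma<0$ and all $\alpha_{ij}>0$. Every good is in positive supply, and we choose units so that $\sum_iw_{ij}=1$.

A nonzero $p\in\mathbf R^n_+$ is an equilibrium if there are bundles $x_i$, each maximizing $u_i$ subject to $p\cdot x\le p\cdot w_i$, with $\sum_ix_{ij}\le1$ for every $j$. Proportional price vectors count as one equilibrium.

**Related Results.** Toda and Walsh [20] survey the literature on uniqueness. Recent sufficient conditions mostly concern two goods, and restrict the curvature of the utilities or the pattern of endowments [9, 13, 14, 21]. Examples with several equilibria are constructed in [8, 10, 19].

The closest work on counting is that of Kubler and Schmedders [11, 12]. They treat CES and other semi-algebraic economies as polynomial systems, and bound the number of equilibria in particular families by algebraic methods. The upper bound in item 2 is an application of Bézout's theorem in that spirit, and we do not regard it as new. We know of no earlier form of the asymptotic count in item 1, or of items 3 and 4.

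Several of our tools are classical. Welfare weights go back to Negishi [16], and the elimination of allocations in Lemma 1 parallels [5]. Lemma 3 uses the Mhaskar–Rakhmanov–Saff argument for locating the maximum of a weighted polynomial [15, 18]. Counting zeros through sign changes is treated in [17], and difference operators on polynomials with well-spaced roots are studied in [2].

**Organization of this paper.** Section 2 treats CES economies: first two traders, then integer $\gamma$, and then the construction on the circle. Section 3 shows that two traders admit no bound if the exponent may vary with the good. Section 4 lists what remains open. The longer proofs are in the Appendix.

## 2 Counting Equilibria with CES Utility Functions

We first reduce the equilibrium conditions to one equation per trader. Let $a_{ij}=\alpha_{ij}^{1/\gamma}$. For a positive vector $\lambda\in\mathbf R^m$, put $L_j=\sum_i\lambda_ia_{ij}$ and
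$$f_i(\lambda)=\sum_j(\lambda_ia_{ij}-w_{ij}L_j)\,L_j^{\gamma-1}.\tag{1}$$

**Lemma 1.** *The map $p_j=L_j^\gamma$ is a homeomorphism from the positive solutions of $f_1=\dots=f_m=0$, up to scaling, onto the equilibria.*

The lemma is standard, and a proof is in the Appendix.

The $f_i$ are homogeneous of degree $\gamma$ and sum to zero. An equilibrium is *nondegenerate* if their Jacobian has rank $m-1$ there. At an equilibrium the Jacobian has positive left and right null vectors, so nondegeneracy can be tested on any one principal minor of order $m-1$. A nondegenerate equilibrium is isolated, and it persists under $C^1$-small changes of the system.

### 2.1 Two traders

Let $m=2$ and $\lambda=(1,t)$. Put $s_j=a_{1j}+a_{2j}$, $b_j=a_{2j}/s_j$, and $L(t,b)=1-b+bt$. The equilibria are the positive zeros of
$$f(t)=f_2(1,t)=\sum_j(A_jt-B_j)\,L(t,b_j)^{\gamma-1},\tag{2}$$
where $A_j=s_j^\gamma w_{1j}b_j$ and $B_j=s_j^\gamma w_{2j}(1-b_j)$. Conversely, any choice of $b_j\in(0,1)$ and $A_j,B_j>0$ comes from an economy. The function $f$ is negative near $0$ and positive near $\infty$.

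We look for a differential operator that makes every such $f$ nonnegative. Write $(z)_r=z(z-1)\cdots(z-r+1)$. For a polynomial $h(b)=\sum_{r\le N}h_rb^r$ and a real $K>N-1$, define
$$P^h_K(z)=\sum_{r\le N}h_r\frac{(z)_r}{(K)_r}.$$
Let $D=t\,d/dt$, so that $(D)_r=t^r\,d^r/dt^r$. With $L=L(t,b)$ and $\beta=bt/L$, differentiation gives
$$P^h_\gamma(D)L^\gamma=L^\gamma h(\beta),\qquad P^h_\gamma(D)L^{\gamma-1}=L^{\gamma-1}\bigl(h(\beta)-\beta h'(\beta)/\gamma\bigr).$$
Since $btL^{\gamma-1}=L^\gamma-(1-b)L^{\gamma-1}$, we obtain
$$\gamma\,P^h_\gamma(D)f(t)=\sum_jL(t,b_j)^{\gamma-1}\bigl[A_jt\,h^+(\beta_j)+B_j\,h^-(\beta_j)\bigr],\tag{3}$$
where $\beta_j=b_jt/L(t,b_j)\in(0,1)$ and
$$h^+(b)=(1-b)h'(b)+\gamma h(b),\qquad h^-(b)=b\,h'(b)-\gamma h(b).$$
We call a nonzero polynomial $h$ a *certificate* if $h^+\ge0$ and $h^-\ge0$ on $[0,1]$. Certificates control the number of equilibria from both sides.

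**Lemma 2.** *Let $N<\gamma+1$ be a nonnegative integer.*

*(a) If $h$ is a certificate of degree $N$ and $P^h_\gamma$ has only real roots, then every two-trader economy has at most $N$ equilibria.*

*(b) If no certificate has degree at most $N$, then $E_2(\gamma)\ge N+1$. If in addition $N$ is odd, then $E_2(\gamma)\ge N+2$.*

*Proof.* (a) For real $z$ we have $(D-z)g=t^{z+1}(t^{-z}g)'$. So if an analytic $g\not\equiv0$ has $k$ distinct positive zeros, then $(D-z)g$ changes sign at least $k-1$ times. If $f$ had $N+1$ zeros, applying the $N$ linear factors of $P^h_\gamma(D)$ would produce a function that changes sign. This contradicts (3).

(b) The linear functionals of the vector $(g(1),g'(1),\dots,g^{(N)}(1))$ are exactly the maps $g\mapsto P^h_\gamma(D)g(1)$ with $\deg h\le N$. By (3), no nonzero such functional is nonnegative on all the functions
$$tL(t,b)^{\gamma-1}\quad\text{and}\quad-L(t,b)^{\gamma-1},\qquad 0<b<1.$$
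Hence the vectors of derivatives of finitely many of these functions positively span $\mathbf R^{N+1}$.

Positive spanning is an open condition. It therefore still holds when the derivatives are replaced by divided differences at points $t_0<\dots<t_N$ close to $1$. So some nonnegative combination $f$ satisfies $f(t_l)=(-1)^l$ for all $l$.

Increase all the $A_j$ and $B_j$ slightly, so that they are positive. Then $f$ has a zero in $(0,t_0)$ and one between any two consecutive $t_l$. If $N$ is odd, it has another in $(t_N,\infty)$. By Sard's theorem, a small change of $A_1$ makes all the zeros simple. ∎

The next lemma is the source of the constant $\kappa$.

**Lemma 3.** *Every certificate has degree at least $\kappa\gamma$. Its degree exceeds $1$ if $\gamma>2$, and exceeds $3$ if $\gamma>6$.*

To use Lemma 2(a) we need a supply of real roots. Call a polynomial $h$ of degree $N$ *$K$-separated* if $P^h_K$ has $N$ roots in $(0,K)$, any two of which are at distance at least $1$.

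**Lemma 4.** *Let $h$ have degree $N$, and let $K>\max(0,N-1)$.*

*(a) If $h$ is $K$-separated, then $(2b-1)h$ is $(K+1)$-separated.*

*(b) If $h$ is $(K+1)$-separated, then $h$ is $K$-separated.*

Let $N$ be the least odd integer with $N\ge\gamma/2$, so that $N<\gamma+1$, and take $h=(2b-1)^N$. On $[0,1]$ we have
$$h^-(b)=(2b-1)^{N-1}\bigl(2Nb-\gamma(2b-1)\bigr)\ge0,\qquad h^+(b)=h^-(1-b).$$
Thus $h$ is a certificate. The polynomial $2b-1$ is $(\gamma-N+1)$-separated, so $h$ is $\gamma$-separated by Lemma 4(a). Hence there are at most $N$ equilibria.

For large $\gamma$ there are better certificates.

**Lemma 5.** *Let $0<\varepsilon<1/4$. For all sufficiently large $\gamma$ there is a $\gamma$-separated certificate of degree at most $(\kappa+2\varepsilon)\gamma+2$.*

Lemmas 3, 4 and 5 are proved in the Appendix. The upper bounds below follow from Lemma 2(a). The lower bounds follow from Lemmas 2(b) and 3, with $N=\lceil\kappa\gamma\rceil-1$, $N=1$ and $N=3$.

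**Theorem 1.** *Consider two CES traders with positive coefficients and a common $\gamma>1$, and any number of goods. The number of equilibria is at most the least odd integer that is at least $\gamma/2$, and at most $(\kappa+o(1))\gamma$ as $\gamma\to\infty$. Conversely, $E_2(\gamma)\ge\kappa\gamma$. Thus*
$$\lim_{\gamma\to\infty}\frac{E_2(\gamma)}{\gamma}=1-\frac2\pi.$$
*Moreover, $E_2(\gamma)$ equals $1$ on $(1,2]$, equals $3$ on $(2,6]$, and equals $5$ on $(6,10]$.*

### 2.2 Many traders and integer $\gamma$

**Lemma 6.** $E_{m+1}(\gamma)\ge E_m(\gamma)\,E_2(\gamma)$.

*Proof.* Take an economy with traders $1,\dots,m$. On new goods, add a two-trader economy between traders $1$ and $m+1$, and for the moment set the missing coefficients and endowments to zero.

Normalize $\lambda_1=1$. The equations $f_2,\dots,f_m$ are those of the first economy, and $f_{m+1}$ is that of the second. So each pair of nondegenerate solutions gives a nondegenerate solution. Any finite number of these persist when the zero coefficients $a_{ij}$ are made slightly positive. ∎

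If $\gamma$ is an integer, then $f_2,\dots,f_m$ are polynomials of degree at most $\gamma$ in $\lambda_2,\dots,\lambda_m$. By Bézout's theorem they have at most $\gamma^{m-1}$ nondegenerate common zeros. Together with Theorem 1 and Lemma 6, this gives the following.

**Theorem 2.** *For every integer $\gamma\ge2$ and every $m\ge2$, we have $(\kappa\gamma)^{m-1}\le E_m(\gamma)\le\gamma^{m-1}$.*

### 2.3 CES economies built on a circle

Let $\gamma>2$ and $m\ge3$. We begin with a continuum of goods, indexed by an angle $\theta$. The sum over $j$ in (1) is replaced by the average over $\theta$.

Place trader $i$ at the angle $\theta_i=2\pi i/m$. For $0<q<1$, let $T$ be the trigonometric polynomial with Fourier coefficients $T_k=q^{|k|}$ for $|k|\le m-2$ and $T_k=0$ otherwise. Let $W$ be an even trigonometric polynomial of degree at most $m-1$ with $W_0=1$, to be determined. Set
$$a_i(\theta)=\frac{T(\theta-\theta_i)}m,\qquad w_i(\theta)=\frac{W(\theta-\theta_i)}m,\qquad\lambda_i(\varphi)=1+2r\cos(\varphi-\theta_i),$$
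where $0<r<1/2$.

Averaging over $m$ equally spaced points is exact for trigonometric polynomials of degree less than $m$. Hence $\sum_iw_i(\theta)=1$, $\sum_i\lambda_i(\varphi)=m$, and
$$\sum_i\lambda_i(\varphi)a_i(\theta)=\Lambda(\varphi-\theta),\qquad\text{where }\Lambda(\theta)=1+2rq\cos\theta.$$
Distinct angles $\varphi$ give non-proportional vectors $\lambda(\varphi)$. All of them solve the equilibrium equations if
$$(1+2r\cos\varphi)\,(T*\Lambda^{\gamma-1})(\varphi)=(W*\Lambda^\gamma)(\varphi)\quad\text{for all }\varphi,\tag{4}$$
where $*$ is convolution with respect to $d\theta/2\pi$. We need a solution in which both $T$ and $W$ are positive.

**Lemma 7.** *For every $\gamma>2$ there are $m=m_0(\gamma)\ge3$, $q$, $r$ and $W$ as above such that (4) holds and $T,W>0$. One can take $m_0=3$ for $\gamma>7$, and $m_0=O\bigl(\frac1{\gamma-2}\log\frac1{\gamma-2}\bigr)$ as $\gamma\downarrow2$.*

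*Proof.* Let $\ell_k(s)$ be the $k$-th Fourier coefficient of $\Lambda^s$. For $k\ge0$,
$$\ell_k(s)=\binom sk(rq)^k+O(r^{k+2})\qquad(r\to0).$$
Equation (4) says that, for every $k\ge0$,
$$W_k\,\ell_k(\gamma)=T_k\,\ell_k(\gamma-1)+rT_{k-1}\,\ell_{k-1}(\gamma-1)+rT_{k+1}\,\ell_{k+1}(\gamma-1).\tag{5}$$
For $k=0$ this holds with $W_0=1$, because $\Lambda^\gamma=\Lambda\cdot\Lambda^{\gamma-1}$. For $k\ge m$ it holds with $W_k=0$.

Let $1\le k<m$. If $\binom\gamma k\ne0$, then (5) determines $W_k$ for small $r$, and as $r\to0$ this value tends to
$$W^0_k=\frac{(\gamma-k)T_k+kT_{k-1}/q}{\gamma}.\tag{6}$$
If $\binom\gamma k=0$, then $\gamma$ is an integer smaller than $k$. Both sides of (5) vanish, and we choose $W_k=W_k^0$. It therefore suffices to make $T$ and the limiting polynomial $W^0$ strictly positive.

For $\gamma>7$, take $m=3$ and $q=(\gamma-1)^{-1/2}<1/2$. Then $T=1+2q\cos\theta>0$, and
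$$\gamma W^0=\gamma+4\sqrt{\gamma-1}\cos\theta+4\cos2\theta=\tfrac12\bigl(4\cos\theta+\sqrt{\gamma-1}\bigr)^2+\tfrac12(\gamma-7)>0.$$

For $2<\gamma\le7$, take $q=4/(\gamma+2)$ and let $m\to\infty$. Then $T$ tends uniformly to the Poisson kernel
$$\Pi=\frac{1-q^2}{1-2q\cos\theta+q^2}\ge\frac{1-q}{1+q}.$$
By (6), $\gamma W^0$ tends uniformly to $\gamma\Pi+(1/q-q)\,\partial_q\Pi$. The function $\partial_q\log\Pi$ has minimum $-2/(1-q^2)$, attained at $\theta=\pi$. So this limit is at least
$$(\gamma-2/q)\,\Pi=\tfrac12(\gamma-2)\,\Pi>0.$$
Both approximation errors are $O(\sum_{k\ge m-1}kq^k)=O(mq^m/(1-q)^2)$. Since $1-q=(\gamma-2)/(\gamma+2)$, the stated bound on $m_0$ follows. ∎

We now pass to finitely many goods. If $\gamma$ is an integer, then at $\lambda=\lambda(\varphi)$ the integrand defining $f_i$ is a trigonometric polynomial in $\theta$ of degree less than $\gamma+m$. Its average over $\gamma+m$ equally spaced goods is exact, which proves the next theorem.

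**Theorem 3.** *For every integer $\gamma\ge3$ there is a CES economy with $m_0(\gamma)$ traders, $\gamma+m_0(\gamma)$ goods, and positive coefficients and endowments, whose equilibrium set contains a simple closed curve.*

When $\gamma$ is not an integer, the circle can instead be broken into as many nondegenerate equilibria as we like.

**Theorem 4.** *Let $\gamma>2$ be a non-integer, and let $m=m_0(\gamma)$. For every $Q\ge1$ there is a CES economy with $m$ traders, at most $m(m-1)Q$ goods, and positive coefficients and endowments, that has at least $Q$ nondegenerate equilibria.*

*Proof.* Start from Lemma 7. Choose distinct angles $\varphi_1,\dots,\varphi_Q$, and write $\lambda^s=\lambda(\varphi_s)$. We claim that the $mQ$ functions
$$\theta\mapsto a_l(\theta)\,\Lambda(\varphi_s-\theta)^{\gamma-1},\qquad l\le m,\ s\le Q,\tag{7}$$
are linearly independent.

Suppose that $\sum_sS_s(\theta)\Lambda(\varphi_s-\theta)^{\gamma-1}=0$, where $S_s=\sum_lc_{ls}a_l$. This identity extends to the strip $|\operatorname{Im}\theta|<y$, where $\cosh y=1/(2rq)$. At the boundary point $\varphi_s+\pi+\mathrm iy$, the function $\Lambda(\varphi_s-\theta)$ has a simple zero, while all the other summands are analytic. Unless $S_s\equiv0$, the $s$-th summand vanishes there to a non-integer order, which is impossible. Taking Fourier coefficients of $S_s\equiv0$ gives $\sum_lc_{ls}e^{-\mathrm ik\theta_l}=0$ for $|k|\le m-2$. These $k$ cover all residues modulo $m$, so all $c_{ls}=0$. This proves the claim.

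For a continuous function $v$ on the circle, define
$$I_v(\lambda)=\frac1{2\pi}\int_0^{2\pi}v(\theta)\Bigl(\sum_l\lambda_la_l(\theta)\Bigr)^\gamma d\theta.$$
Up to a constant factor, its partial derivatives at the points $\lambda^s$ are the integrals of $v$ against the functions (7). By the claim, they can be prescribed freely. For $i<m$, choose $v_i$ so that
$$\nabla I_{v_i}(\lambda^s)=e_i-(\lambda^s_i/\lambda^s_m)\,e_m\qquad\text{for all }s,$$
where the $e_i$ are the unit vectors. Euler's identity then gives $I_{v_i}(\lambda^s)=0$.

Put $v_m=-\sum_{i<m}v_i$, and replace each $w_i$ by $w_i+\eta v_i$. This replaces $f_i$ by $f_i-\eta I_{v_i}$. Every $\lambda^s$ remains a solution, and the matrix $(\partial f_i/\partial\lambda_l)_{i,l<m}$ at $\lambda^s$ changes by $-\eta$ times the identity. For all small $\eta>0$ the endowments are positive and these $Q$ matrices are nonsingular.

Next replace the continuum by $n$ equally spaced goods. The Riemann sums converge in $C^1$ near each $\lambda^s$. So for large $n$ the finite economy has $Q$ nondegenerate equilibria.

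Finally we reduce the number of goods. The gradients of $f_1,\dots,f_{m-1}$ at these $Q$ equilibria form a vector in $\mathbf R^{m(m-1)Q}$, which is a sum of one contribution per good. By Carathéodory's theorem for cones, it is a positive combination of at most $m(m-1)Q$ of those contributions. A weight $c$ on good $j$ is realized by multiplying all the $a_{ij}$ by $c^{1/\gamma}$. The gradients are then unchanged, and by Euler's identity so are the values of the $f_i$. ∎

For $1<\gamma\le2$, Theorems 1 and 2 of [5] show that the positive equilibria are a continuous image of a convex set. Hence at most one of them is isolated. Combining this with Theorems 2 and 4 and Lemma 6, we obtain a characterization.

**Corollary 1.** *Let $\gamma>1$. Then $E_m(\gamma)$ is finite for every $m$ if and only if $\gamma\le2$ or $\gamma$ is an integer. If $\gamma>7$, then $E_m(\gamma)$ is finite if and only if $m=2$ or $\gamma$ is an integer.*

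## 3 Counting Equilibria with ASC Utility Functions

Theorem 1 needs the exponent to be the same for all goods. To see this, give two traders the additively separable concave (ASC) functions
$$u_i(x)=\sum_j\alpha_{ij}x_j^{\rho_j}/\rho_j,\qquad \rho_j=1-\gamma_j<0.$$
Let the welfare weights be $1$ and $t$. The calculation that led to (2), carried out good by good, identifies the equilibria with the positive zeros of
$$f(t)=\sum_j\bigl(A_jt^{1/\gamma_j}-B_j\bigr)\,L\bigl(t^{1/\gamma_j},b_j\bigr)^{\gamma_j-1}.$$

As $B_j\to0$ and $b_j\to0$, the $j$-th term tends to $A_jt^{1/\gamma_j}$. As $A_j\to0$ and $b_j\to1$, it tends to $-B_jt^{1-1/\gamma_j}$. Both limits hold in $C^1$ on compact subsets of $(0,\infty)$. Hence every finite real combination of powers $t^z$ with $z$ near $1/2$ is a limit of functions $f$ with all $\gamma_j$ near $2$.

For small $\eta>0$, one such combination is $t^{1/2}\prod_{l=1}^Q(t^\eta-l)$. It has $Q$ simple positive zeros, which persist under the approximation.

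**Theorem 5.** *For every $\varepsilon>0$ and every $Q$, there is an economy with two ASC traders and all $|\rho_j+1|<\varepsilon$ that has at least $Q$ isolated equilibria.*

## 4 Conclusions

With a common elasticity, the loss of uniqueness at $\gamma=2$ is gradual for two traders: however many goods there are, five equilibria first appear beyond $\gamma=6$. With enough traders, a bound that is independent of the number of goods survives past $\gamma=2$ only at the integers.

We have not determined the least $m$ with $E_m(\gamma)=\infty$ for non-integer $\gamma$ between $2$ and $7$. The exact values of $E_2(\gamma)$ for general $\gamma>10$ also remain open, as does the gap in Theorem 2 for $m\ge3$. Our upper bounds do not cover traders whose elasticities differ.

## References

1. K. J. Arrow, G. Debreu, Existence of an Equilibrium for a Competitive Economy, Econometrica 22 (1954).
2. P. Brändén, I. Krasikov, B. Shapiro, Elements of Pólya–Schur Theory in the Finite Difference Setting, Proceedings of the AMS 144 (2016).
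3. X. Chen, D. Paparas, M. Yannakakis, The Complexity of Non-Monotone Markets, Journal of the ACM 64 (2017).
4. B. Codenotti, B. McCune, S. Penumatcha, K. Varadarajan, Market Equilibrium for CES Exchange Economies: Existence, Multiplicity, and Computation, FSTTCS 2005.
5. B. Codenotti, K. Varadarajan, Market Equilibrium in Exchange Economies with Some Families of Concave Utility Functions, manuscript.
6. G. Debreu, Economies with a Finite Set of Equilibria, Econometrica 38 (1970).
7. G. Debreu, Excess Demand Functions, Journal of Mathematical Economics 1 (1974).
8. P. Gauthier, T. J. Kehoe, E. Quintin, Constructing Pure-Exchange Economies with Many Equilibria, Economic Theory 73 (2022).
9. J. Geanakoplos, K. J. Walsh, Uniqueness and Stability of Equilibrium in Economies with Two Goods, Journal of Economic Theory 174 (2018).
10. S. Gjerstad, Multiple Equilibria in Exchange Economies with Homothetic, Nearly Identical Preferences, University of Minnesota, Discussion Paper 288 (1996).
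11. F. Kubler, K. Schmedders, Competitive Equilibria in Semi-Algebraic Economies, Journal of Economic Theory 145 (2010).
12. F. Kubler, K. Schmedders, Tackling Multiplicity of Equilibria with Gröbner Bases, Operations Research 58 (2010).
13. A. Loi, S. Matta, Risk Aversion and Uniqueness of Equilibrium in Economies with Two Goods and Arbitrary Endowments, The B.E. Journal of Theoretical Economics 23 (2023).
14. A. Loi, S. Matta, Sorting and Global Uniqueness in Two-Good HARA Economies with Many Patience Types, arXiv:2606.11377 (2026).
15. H. N. Mhaskar, E. B. Saff, Where Does the Sup Norm of a Weighted Polynomial Live?, Constructive Approximation 1 (1985).
16. T. Negishi, Welfare Economics and Existence of an Equilibrium for a Competitive Economy, Metroeconomica 12 (1960).
17. G. Pólya, G. Szegő, Problems and Theorems in Analysis II, Part V, Springer (1976).
18. E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer (1997).
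19. A. A. Toda, K. J. Walsh, Edgeworth Box Economies with Multiple Equilibria, Economic Theory Bulletin 5 (2017).
20. A. A. Toda, K. J. Walsh, Recent Advances on Uniqueness of Competitive Equilibrium, Journal of Mathematical Economics 113 (2024).
21. D. C. Won, A New Approach to the Uniqueness of Equilibrium with CRRA Preferences, Journal of Economic Theory 208 (2023).

## Appendix

### Proof of Lemma 1

At any nonzero price vector some trader has positive income. If a good were free, she would have no optimal bundle. So equilibrium prices are positive, all budgets are spent, and all markets clear exactly.

At positive prices the first-order conditions are necessary and sufficient. They say that $x_{ij}=\lambda_ia_{ij}p_j^{-1/\gamma}$, where $\lambda_i>0$ is fixed by the budget constraint and depends continuously on $p$. Market $j$ clears if and only if $p_j=L_j^\gamma$. Trader $i$'s spending minus her income is then $f_i(\lambda)$. ∎

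### Proof of Lemma 3

For $0\le a\le1$, let
$$\mu(a)=\frac2\pi\int_0^{\pi/2}\frac{a\sin\theta}{1+a\sin\theta}\,d\theta.$$
Then $\mu(0)=0$, $\mu(1)=1-2/\pi=\kappa$, and $\mu'$ is positive and continuous. The integrals $J_k=\int_0^{\pi/2}\sin^k\theta\,d\theta$ satisfy $kJ_kJ_{k-1}=\pi/2$. Expanding $\mu$ in powers of $a$, we get for $0<y<1$
$$\int_0^y\frac{\mu'(a)\,da}{\sqrt{y^2-a^2}}=\frac2\pi\sum_{k\ge1}kJ_kJ_{k-1}(-y)^{k-1}=\frac1{1+y}.\tag{8}$$

Let $G_a(x)=\log|x/a+\sqrt{x^2/a^2-1}|\ge0$ be the Green function of $\mathbf C\setminus[-a,a]$. It vanishes on $[-a,a]$, and equals $\int_a^{|x|}(y^2-a^2)^{-1/2}dy$ for real $|x|>a$. By (8) and Fubini's theorem,
$$\int_0^1G_a(x)\,\mu'(a)\,da=\log(1+|x|)\qquad(-1\le x\le1).\tag{9}$$

Let $h$ be a certificate, and write $H(x)=h(\frac{1+x}2)$. The inequalities $h^+\ge0$ and $h^-\ge0$ say that $h/(1-b)^\gamma$ and $h/b^\gamma$ are nondecreasing on $(0,1)$. Hence $H(x)(1+|x|)^{-\gamma}$ is nondecreasing on $[-1,1]$. Its largest absolute value $M>0$ is therefore attained at $x=1$ or $x=-1$.

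Suppose that $\deg h<\kappa\gamma$. Choose $a_0<1$ with $\gamma\mu(a_0)>\deg h$, and put
$$G(x)=\int_0^{a_0}G_a(x)\mu'(a)\,da.$$
This function is continuous on $\mathbf C$, harmonic off $[-a_0,a_0]$, and equal to $\mu(a_0)\log|x|+O(1)$ near infinity. By (9), $G(x)=\log(1+|x|)$ on $[-a_0,a_0]$, while $G(\pm1)<\log2$.

The function $\log|H|-\gamma G$ is subharmonic off $[-a_0,a_0]$, tends to $-\infty$ at infinity, and is at most $\log M$ on $[-a_0,a_0]$. By the maximum principle it is at most $\log M$ everywhere. Thus $|H(\pm1)|<2^\gamma M$, a contradiction.

For the remaining assertions, note that $h'=h^++h^-\ge0$, and that a nonzero constant is not a certificate. So $h(1)>h(0)$. The polynomial $-h(1-b)$ is also a certificate, and hence so is $h(b)-h(1-b)$. If $\deg h\le3$, we may therefore assume that $H=ux+vx^3$, with $u\ge0$ and $u+v>0$. The inequality $h^-(1)\ge0$ reads
$$2(u+3v)\ge\gamma(u+v).$$
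This forces $\gamma\le6$, and forces $\gamma\le2$ if $v=0$. ∎

### Proof of Lemma 4

Write $P=P^h_K$ and $P_\pm(z)=zP(z-1)\pm(K+1-z)P(z)$. Checking on monomials gives
$$P_+=(K+1)P^h_{K+1},\qquad P_-=(K+1)P^{(2b-1)h}_{K+1}.\tag{10}$$
A polynomial of degree $N$ has $N$ real roots at mutual distances at least $1$ if and only if it has $N$ sign changes along all but finitely many cosets of $\mathbf Z$.

Take a coset that avoids $0$, $K$, and the roots of $P$ and $P_\pm$. Let $z_0<\dots<z_s$ be its points in $(-1,K+1)$, and let $z_{s+1}=z_s+1$. Thus $z_0<0$ and $z_s>K$. For $0\le l\le s$, the number
$$\phi_l=\frac{P(z_l)}{\Gamma(z_l+1)\,\Gamma(K+1-z_l)}$$
has the sign of $P(z_l)$. For $1\le l\le s$, the value $P_\pm(z_l)$ is a positive multiple of $\phi_{l-1}\pm\phi_l$.

(a) Here $P$ has no roots outside $(0,K)$. So $P_-$ has the sign of $-P(0)$ on $(-\infty,0]$ and the sign of $P(K)$ on $[K+1,\infty)$. Its signs at $z_0,\dots,z_{s+1}$ are therefore those of
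$$-\phi_0,\ \phi_0-\phi_1,\ \dots,\ \phi_{s-1}-\phi_s,\ \phi_s.$$
This sequence of differences has at least one more sign change than $(\phi_l)$, hence at least $N+1$.

(b) Here $P_+$ has no roots outside $(0,K+1)$. For $z\le0$,
$$P(z)=\frac{P_+(z)}{K+1-z}+\frac{-z}{K+1-z}\,P(z-1).$$
Both coefficients are nonnegative. After $k$ iterations the remainder is $O(k^{N-K-1})$, which tends to zero. So $P$ has the sign of $P_+(0)$ on $(-\infty,0]$. The same argument applied to $P(K-z)$ shows that $P$ has the sign of $P_+(K+1)$ on $[K,\infty)$.

The signs of $P_+$ at $z_0,\dots,z_{s+1}$ are therefore those of
$$\phi_0,\ \phi_0+\phi_1,\ \dots,\ \phi_{s-1}+\phi_s,\ \phi_s.$$
Adding neighbors cannot increase the number of sign changes, so $(\phi_l)$ has at least $N$. ∎

### Proof of Lemma 5

We prescribe the roots of $P^g_K$ for a value of $K$ much larger than $\gamma$. The polynomial $g$ is then a binomial average of $P^g_K$. The averaging removes the oscillations and keeps the rate of growth.

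**Step 1: a density for the roots.** We construct a smooth $\psi\ge0$ on $[0,1]$, symmetric about $1/2$, with total mass $\kappa$. It vanishes within some distance $\delta>0$ of $0$, $1/2$ and $1$. Its potential $U(b)=\int\log|b-y|\,\psi(y)\,dy$ is smooth, and will satisfy
$$U'(b)\le\frac{2\varepsilon}{1-2b}-\frac1{1-b}\qquad(0\le b<1/2).\tag{11}$$

Let $\nu_0$ be the mixture of the arcsine laws on the intervals $[0,a^2]$, with weights $\mu'(a)\,da$ for $0<a<1$. It has mass $\kappa$. The logarithmic potential of the arcsine law on $[0,a^2]$ has derivative $0$ on that interval and $\operatorname{sign}(s)/\sqrt{s(s-a^2)}$ outside it.

Hence the potential $V_0$ of $\nu_0$ has a locally integrable derivative. It is $O(|s|^{-3/4})$ for $s<0$, and positive and continuous for $s>0$. By (8),
$$sV_0'(s)=\frac{\sqrt s}{1+\sqrt s}\qquad(0<s\le1).$$

Fix a smooth probability density $\chi$ supported in $[1,2]$. For small $\eta>0$, contract $\nu_0$ by the factor $1-3\eta$ and convolve it with $\eta^{-1}\chi(\cdot/\eta)$. The resulting measure $\nu$ has a smooth density supported in $[\eta,1-\eta]$, and its potential $V$ satisfies
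$$V'(s)=\frac1{1-3\eta}\int V_0'\Bigl(\frac{s-\eta y}{1-3\eta}\Bigr)\chi(y)\,dy.$$
This formula has three consequences:

- For $s\ge2\eta$ we have $V'(s)\ge0$.
- For $0\le s\le2\eta$ we have $s|V'(s)|\le2\max\chi\cdot\int_{-3\eta}^{3\eta}|V_0'|$, which tends to zero with $\eta$.
- On $[\varepsilon^2/4,1]$, $V'$ tends uniformly to $V_0'$.

So for small $\eta$ we have $sV'(s)\ge\sqrt s/(1+\sqrt s)-\varepsilon$ on $[0,1]$. Let $\psi$ be the symmetric density whose image under $b\mapsto(1-2b)^2$ is $\nu$. Then $U(b)=\frac12V((1-2b)^2)+\text{const}$, and (11) follows.

**Step 2: a large constant.** For $0<b\le1/2$ and $0\le y\le1$, let
$$\Phi_b(y)=U(y)-C\Bigl(y\log\frac yb+(1-y)\log\frac{1-y}{1-b}\Bigr).$$
For large $C$ we have $\Phi_b''\le-1$, and the maximizer $y_b$ satisfies
$$\log\frac{y_b}{1-y_b}=\log\frac b{1-b}+\frac{U'(y_b)}C.$$
It follows that $y_b-b=b(1-b)\bigl(U'(b)+O(1/C)\bigr)/C$, uniformly in $b$. Fix $C\ge\max(2,3\max\psi)$ so large that, for all $b\in(0,1/2]$, we have $\Phi_b''\le-1$ and
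$$y_b\le b+\frac\delta4,\qquad\frac{C(y_b-b)}{b(1-b)}\le U'(b)+\varepsilon,\tag{12}$$
and also
$$C\bigl(e^{U'(0)/C}-1\bigr)<U'(0)+\varepsilon,\qquad C\log2\ge1+\max_{[0,1]}|U|.\tag{13}$$
From now on $\varepsilon$, $\psi$ and $C$ are fixed, and $\gamma\to\infty$.

**Step 3: the polynomial.** Choose $K\in[C\gamma,C\gamma+1)$ such that $K-\gamma$ is an integer. For $1\le l\le\lfloor\kappa\gamma/4\rfloor$, let $\xi_l$ be the least point with $\int_0^{\xi_l}\psi=2l/\gamma$, and put $k_l=\lfloor K\xi_l\rfloor$. Since $C\ge3\max\psi$, we have $k_{l+1}-k_l\ge5$. Define
$$R(z)=\prod_l\frac{(z-k_l)(z-k_l-1)}{K^2},\qquad P(z)=R(z)R(K-z).$$
Let $g$ be the polynomial with $P^g_K=P$. It has degree $N_1\le\kappa\gamma$ and is $K$-separated. By (10) and induction, $(1-b)^r$ corresponds to $(K-z)_r/(K)_r$. So the symmetry of $P$ gives $g(1-b)=g(b)$.

Let $N_0$ be the least odd integer with $N_0\ge2\varepsilon\gamma$, and put
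$$h(b)=(2b-1)^{N_0}g(b).$$
Repeated use of Lemma 4(b) shows that $g$ is $(\gamma-N_0)$-separated. Lemma 4(a) then shows that $h$ is $\gamma$-separated. Its degree is at most $(\kappa+2\varepsilon)\gamma+2$.

We will prove that, for large $\gamma$,
$$g(b)>0\quad\text{and}\quad\frac{g'(b)}{g(b)}\le\gamma\bigl(U'(b)+2\varepsilon\bigr)\qquad(0<b<1/2).\tag{14}$$
Together with (11), this gives $h<0$ and $h'/h\le-\gamma/(1-b)$ on $(0,1/2)$. Hence $h^+\ge0$ and $h'>0$ there, so $h^-\ge0$ there as well. Since $h^\pm(1-b)=h^\mp(b)$, the polynomial $h$ is a certificate. It remains to prove (14).

**Step 4: the size of $P$.** Give mass $1/\gamma$ to $z/K$ for each root $z$ of $P$. These measures converge weakly to $\psi(y)\,dy$. We claim that, uniformly for $0\le z\le K$,
$$\log|P(z)|\le\gamma U(z/K)+o(\gamma),\tag{15}$$
with equality up to $o(\gamma)$ when $z$ is at distance at least $1$ from every root.

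To see this, replace the kernel $\log|\cdot|$ by the larger kernel $\log\max(|\cdot|,\tau)$, for a fixed $\tau>0$. The modified potentials converge uniformly to a function within $O(\tau)$ of $U$. Letting $\tau\to0$ gives (15). If $z$ is at distance at least $1$ from the roots, which are themselves at least $1$ apart, then the modification changes $\log|P(z)|$ by at most
$$2\sum_{1\le i\le\tau K}\log\frac{\tau K}{i}\le2\tau K.$$
This gives the equality.

For integers $0\le k\le(1+\delta)K/2$ we have $P(k)\ge0$. Among any three consecutive such integers, one is at distance at least $1$ from every root.

The binomial series gives, for $0<b<1/2$,
$$g(b)=\sum_{k\ge0}\omega_kP(k),\qquad\omega_k=\binom Kkb^k(1-b)^{K-k}.\tag{16}$$
We must control the terms with $k>K$, which are present when $K$ is not an integer. Let $K_0=\lceil K\rceil$. For $k\ge K_0$,
$$\Bigl|\binom Kk\Bigr|\le\binom k{K_0}^{-1}\le\Bigl(\frac{K_0}k\Bigr)^{K_0},\qquad|P(k)|\le\Bigl(\frac kK\Bigr)^{N_1}.$$
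Since $N_1\le K/2$, it follows that
$$\sum_{k\ge K_0}k\,\Bigl|\binom KkP(k)\Bigr|=O(K).\tag{17}$$

**Step 5: small $b$.** Differentiating (16) gives
$$(1-b)g'(b)=\sum_{k\ge0}\omega_k(K-k)\bigl(P(k+1)-P(k)\bigr).\tag{18}$$
The points $k\le\delta K/2$ are far from the roots. There, weak convergence applied to $P'/P$ gives, uniformly,
$$\log\frac{P(k+1)}{P(k)}=\frac{U'(k/K)}C+o(1).$$
By (13), there is a fixed $\tau\in(0,\delta/2)$ such that, for large $\gamma$,
$$(K-k)\bigl(P(k+1)-P(k)\bigr)\le\gamma\bigl(U'(0)+\varepsilon\bigr)P(k)\qquad(k\le\tau K).$$

Since $|P|\le1$ on $[0,K]$, (17) shows that the terms of (16) and (18) with $k>\tau K$ have total absolute value at most $e^{O(K)}(2b)^{\tau K}$. The terms of (16) with $k\le\tau K$ are positive, and $\omega_0P(0)\ge e^{-O(K)}$. The implied constants do not depend on $b$.

So there is a fixed $b_0>0$ such that, for $b\le b_0$, the terms with $k>\tau K$ are exponentially small compared with $\omega_0P(0)$. For these $b$,
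$$g(b)>0,\qquad(1-b)\frac{g'(b)}{g(b)}\le\gamma\bigl(U'(0)+\varepsilon\bigr)+o(1).$$
After decreasing $b_0$ if necessary, this gives (14) on $(0,b_0]$.

**Step 6: the remaining $b$.** Let $b_0\le b<1/2$. All estimates in this step are uniform in $b$. By Stirling's formula and (15),
$$|\omega_kP(k)|\le\exp\bigl(\gamma\Phi_b(k/K)+o(\gamma)\bigr)\qquad(0\le k\le K).$$
By Step 4 and (12), some $k$ within distance $3$ of $Ky_b$ gives a positive term of size $\exp(\gamma\Phi_b(y_b)+o(\gamma))$.

Fix $\tau'\in(0,\delta/4)$, and divide the terms of (16) into three groups.

- The terms with $|k/K-y_b|\le\tau'$ are nonnegative, by (12).
- The other terms with $k\le K$ are exponentially smaller than the positive term just found, because $\Phi_b''\le-1$.
- The terms with $k>K$ have total absolute value $O(K)2^{-K}$ by (17), even when weighted by $k$. Since $\Phi_b(y_b)\ge U(b)$, (13) shows that they too are exponentially smaller.

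Therefore $g(b)>0$ and, for large $\gamma$,
$$\frac{g'(b)}{g(b)}=\frac{\sum_k(k-Kb)\,\omega_kP(k)}{b(1-b)\sum_k\omega_kP(k)}\le\frac{K(y_b-b+2\tau')}{b(1-b)}.$$
Choose $\tau'$ so that $4C\tau'/b_0\le\varepsilon/2$. Since $K=C\gamma+O(1)$, (12) now gives (14) on $[b_0,1/2)$. ∎
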